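\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Recovering the Shape of a Planted Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spanning tree $T$ on $n$ vertices is hidden in a complete graph by drawing the weights of its edges from $P_n$ and all other weights from $Q_n$. We ask when the \emph{shape} of $T$ can be recovered, that is, when one can output a tree that becomes isomorphic to $T$ after $o(n)$ edge changes. We assume that $\chi=\chi^2(P_n\|Q_n)\ge1$ and $dP_n/dQ_n=O(\chi)$, and we measure the noise by $d=n/\chi$. This covers exponential weights with means $\mu$ and $n$, where $d\asymp\mu$, and Erd\H{o}s--R\'enyi noise, where $d$ has the order of the average degree. Our main result is that the shape can be recovered uniformly over all spanning trees if and only if $d=o(\log^3 n)$. For trees of maximum degree at most a fixed $\Delta\ge3$, the condition becomes $d\le n^{o(1)}$, although only a vanishing fraction of the edges can be located once $d\to\infty$. For these trees the minimax fraction of edge changes is $O(\log(2+d)/\log n)$, with a matching lower bound when $d$ exceeds a fixed power of $\log n$. The lower bound follows from an asymptotic formula for the total variation distance between any two randomly labelled planted forests of maximum degree $\Delta$, valid for $d\ge(\Delta\log n)^{100}$. All results are information-theoretic.
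\end{abstract}

\section{Introduction}

Research on spanning structures planted in random graphs has mostly asked which edges were planted. This question has been studied for matchings~\cite{MMX21,DWXY}, Hamiltonian cycles~\cite{BDTWX} and $k$-factors~\cite{GSXY}. Moharrami, Moore and Xu~\cite{MMX} posed it for spanning trees and analyzed the overlap of the minimum spanning tree with the planted one. Chen, Dhara and Lonkar~\cite{CDL} analyzed a randomized version of this estimator in the unweighted model. In~\cite{MMX} a constant fraction of the edges is missed at every constant noise level, and the overlap tends to zero as the noise grows.

A second line of work asks only whether anything was planted. Addario-Berry, Angel, Lugosi, R\'acz and Schramm~\cite{AALRS} showed that a uniform spanning tree can be detected, against an Erd\H{o}s--R\'enyi graph of the same density, up to average degree $\sqrt n$. Wee and Mao~\cite{WM} found the exact testing error for planted matchings, and the log-normal limits behind such results go back to Janson~\cite{Janson}. There is thus a wide range of noise in which we know that a tree is present but cannot find its edges.

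In this paper we determine when one can tell \emph{which tree} is present. The question is empty for perfect matchings and Hamiltonian paths, each of which forms a single isomorphism class. Spanning trees form exponentially many classes, and the overlap formulas of~\cite{MMX} depend on the class through its local weak limit.

\begin{definition}[Shape recovery]~\\
{\bf Given:} $n\ge2$ and two weight distributions $P=P_n$ and $Q=Q_n$.\\
{\bf Observation:} Independent weights $W_e$ on the pairs $e\subset[n]$, with law $P$ on the edges of an unknown spanning tree $T$ and law $Q$ elsewhere.\\
{\bf Goal:} Output a spanning tree $\widehat T$ with small edit distance
\[
\dist(\widehat T,T)=\min_{\pi}|\pi(\widehat T)\,\triangle\,T|,
\]
where $\pi$ ranges over the permutations of $[n]$ and graphs are identified with their edge sets.
\end{definition}

Let $L=dP/dQ$ and $\chi=\E_Q(L-1)^2$. Throughout the paper we assume that, for a constant $\beta$,
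\begin{equation}\label{eq:ass}
\chi\ge1\quad\text{and}\quad L\le\beta\chi ,
\end{equation}
and we call $d=n/\chi\le n$ the \emph{noise level}. There are two main examples.
\begin{itemize}
\item {\bf Exponential model}~\cite{MMX}: $P$ and $Q$ are exponential with means $\mu\le n/4$ and $n$. Then $\chi=(n-\mu)^2/(\mu(2n-\mu))$, so $2\mu\le d\le4\mu$ and we may take $\beta=4$.
\item {\bf Erd\H{o}s--R\'enyi model}: we observe $T\cup G(n,p)$ with $p\le1/2$. Then $d=np/(1-p)$ and we may take $\beta=2$.
\end{itemize}

We prove that shape recovery has a phase transition: with no assumption on $T$, the error can be made $o(n)$ if and only if $d=o(\log^3n)$. Under a constant degree bound, recovery remains possible up to $d=n^{o(1)}$, and we find the order of the optimal error once $d$ exceeds a fixed power of $\log n$. To our knowledge, shape recovery has not been studied before in these models.

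Our proofs draw on several earlier ideas. Newman and Sohler~\cite{NS} showed that local statistics determine a bounded-degree hyperfinite graph up to $o(n)$ edits. We need a version for forests with the optimal dependence on the size of the statistics. A decomposition of general forests around their high-degree vertices was used in property testing by Kusumoto and Yoshida~\cite{KY}. Unbiased estimation of a smooth approximant, together with moment-matching lower bounds, is a standard method in functional estimation~\cite{LNS,CL,WY}. Signed tree counts were used for graph correlation in~\cite{MWXY}.

Our lower bound for bounded degrees compares two planted laws that may both be nearly singular to pure noise, so the usual second moment method does not apply. Comparisons of two planted models were studied for low-degree polynomial tests in~\cite{RSWY,SGSW}, following~\cite{SW}. We use a recursion similar to that of~\cite{RSWY,SW} to build a signed measure that approximately undoes the planting of one forest. Since planting operations commute, this gives a bound against all tests.

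\section{Thresholds and Rates for Shape Recovery}

The minimax risk is
\[
\cR_n=\inf_{\widehat T}\ \max_{T}\ \frac1n\,\E_T\dist(\widehat T,T),
\]
where $T$ ranges over all spanning trees on $[n]$. We write $\cR_n(\Delta)$ for the same quantity when $T$ has maximum degree at most $\Delta$. Estimators know $P$ and $Q$, and their running time is unrestricted.

\begin{theorem}[Arbitrary trees]\label{thm:main}
Assume \eqref{eq:ass}.
\begin{enumerate}
\item[(1)] If $d=o(\log^3n)$, then $\cR_n\to0$.
\item[(2)] For every $c>0$ there is $c'=c'(c,\beta)>0$ such that $\cR_n\ge c'$ for all large $n$ with $d\ge c\log^3n$.
\end{enumerate}
\end{theorem}

Thus the threshold is $\mu\asymp\log^3n$ in the exponential model and $np\asymp\log^3n$ in the Erd\H{o}s--R\'enyi model. The exponent $3$ arises as follows. We select vertices of a given planted degree with a function of the degree whose $q$th derivative is at most $C^{q+1}/q!$. The noise contributes at most $\sum_q (C^{q+1}/q!)^2d^q/q!=O(\exp(C'd^{1/3}))$ to the variance of its unbiased estimator, and this is $n^{o(1)}$ below the threshold.

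The hard instances in part (2) are caterpillars with unbounded degrees. Bounded-degree trees tolerate much more noise.

\begin{theorem}[Bounded degrees]\label{thm:rate}
Assume \eqref{eq:ass} and fix $\Delta\ge3$. There are constants $c>0$ and $C=C(\Delta,\beta)$ such that, for all large $n$,
\[
\cR_n(\Delta)\le C\,\frac{\log(2+d)}{\log n},
\qquad\text{and}\qquad
\cR_n(\Delta)\ge c\,\frac{\log d}{\log n}\quad\text{if } d\ge(\log n)^{101}.
\]
In particular, $\cR_n(\Delta)\to0$ if and only if $\log(2+d)=o(\log n)$.
\end{theorem}

These guarantees cannot be obtained by finding the planted edges. The next bound is a routine application of the change of measure used in~\cite{MNSSZ,GSXY}, and we record it for comparison. It is proved, with Theorem~\ref{thm:rate}, in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:edges}
Assume \eqref{eq:ass}, and let $T$ be a uniformly random relabelling of a known spanning tree of maximum degree $\Delta$. Every estimator satisfies $\frac1n\E|\widehat T\cap T|\le O(\sqrt{\Delta/d})+o(1)$.
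\end{proposition}

We also determine how well two given shapes can be told apart. For a forest $H$ on $[n]$, let $\PP_H$ be the law of the weights when a uniformly random relabelling of $H$ is planted. An \emph{embedding} of a graph $\tau$ in $H$ is an injective map of vertices that sends edges to edges. Let $\inj(\tau,H)$ be the number of embeddings, let $\aut(\tau)$ be the number of automorphisms, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Testing between two shapes]\label{thm:test}
Assume \eqref{eq:ass}. Let $H,H'$ be forests on $[n]$ of maximum degree at most $\Delta=\Delta_n\ge1$, and suppose that $d\ge(\Delta\log n)^{100}$. Put $K=\lceil2\log n/\log d\rceil$ and
\[
\sigma^2=\sum_{\tau}\frac{\big(\inj(\tau,H)-\inj(\tau,H')\big)^2}{\aut(\tau)\;n\,d^{|\tau|}},
\]
where $\tau$ ranges over the unlabelled trees with $1\le|\tau|\le K$ edges. Then
\[
\TV(\PP_H,\PP_{H'})=2\Phi(\sigma/2)-1+o(1).
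\]
\end{theorem}

The proof is in Appendix~\ref{app:test}. As an example, take $d\sim t\sqrt n$ and compare the two models of~\cite{MMX}. With high probability a uniform spanning tree has maximum degree at most $\log n$ and $\sum_v\deg v\,(\deg v-1)=(3+o(1))n$, while a Hamiltonian path has $(2+o(1))n$. Trees $\tau$ with three or more edges contribute $o(1)$ to $\sigma^2$. So all typical uniform spanning trees give the same law up to $o(1)$, and the distance between the two models tends to $2\Phi(1/(\sqrt8\,t))-1$.

\section{Proof of the Threshold for Arbitrary Trees}

We prove Theorem~\ref{thm:main} in three steps.
\begin{enumerate}
\item {\bf Profiles determine the shape.} We define statistics that describe the surroundings of vertices at each scale of degree, and show that they control the edit distance.
\item {\bf Estimation of the profiles.} We estimate these statistics when $d=o(\log^3n)$.
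\item {\bf Impossibility.} When $d\ge c\log^3n$, we construct two indistinguishable random trees with different degree distributions.
\end{enumerate}

Let $a_e$ be the indicator that $e$ is planted, and put $L_e=L(W_e)$ and $X_e=(L_e-1)/\chi$. The $X_e$ are independent, and
\[
|X_e|\le\beta,\qquad \E X_e=a_e,\qquad b_e:=\Var X_e\le\E X_e^2\le d/n+\beta^2a_e .
\]
For a set $A$ of pairs write $a_A=\prod_{e\in A}a_e$, and similarly for other variables. We identify a function $\Psi$ of $0/1$ edge variables with its multilinear extension, and write $\partial_A$ for the mixed derivative in the variables of $A$. Expanding around $a$ gives
\begin{equation}\label{eq:var}
\E\Psi(X)=\Psi(a),\qquad \Var\Psi(X)=\sum_{A\ne\emptyset}\big(\partial_A\Psi(a)\big)^2\,b_A .
\end{equation}

\subsubsection*{Step 1: Profiles Determine the Shape.}

For bounded degrees, subtree counts suffice. The following lemma is proved in Appendix~\ref{app:counts}.

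\begin{lemma}\label{lem:counts}
For every $\Delta$ there is $C$ with the following property. If $F,F'$ are forests on $[n]$ of maximum degree at most $\Delta$, and $|\inj(\tau,F)-\inj(\tau,F')|\le\xi$ for all trees $\tau$ with at most $k$ edges, then
\[
\dist(F,F')\le Cn/k+C^k(\xi+n^{3/4}).
\]
\end{lemma}

For general forests we use the following statistics. A \emph{pattern} is a triple $(\tau,I,w)$. Here $\tau$ is a finite tree with root $o$, the set $I$ consists of non-root vertices and contains every non-root vertex that has a child, and $w$ is a smooth function with compact support in $(0,\infty)$. Let $m=\deg_\tau o$. For a forest $F$, let $N(v)$ count the embeddings $u$ of $\tau$ in $F$ with $u(o)=v$ and $\deg_Fu(i)=\deg_\tau i$ for all $i\in I$. The \emph{profile} of $F$ is the sequence
\[
U_j(F)=\sum_{v:\ \deg v\ge1}w(2^{-j}\deg v)\,(\deg v)^{1-m}N(v),\qquad j=0,1,2,\dots
\]

\begin{lemma}\label{lem:profile}
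For every $\epsilon>0$ there is a finite family of patterns with the following property. If $F,F'$ are forests on $[n]$ and $\|U(F)-U(F')\|_1=o(n)$ for each pattern in the family, then $\dist(F,F')\le(\epsilon+o(1))n$.
\end{lemma}

\begin{proof}
Fix an integer $\ell\ge26/\epsilon$ and put $\rho=\ell^{-2}$. We add finitely many patterns to the family as we go, depending only on $\ell$. Call a number or a sequence \emph{shared} if its values for $F$ and $F'$ differ by $o(n)$ in the norm $\|\cdot\|_1$.

\emph{Decomposition.} A vertex is \emph{heavy} if its degree exceeds $\ell$. A \emph{twig} at $v$ is a component of $F-v$ that is adjacent to $v$ and has at most $\ell$ vertices, rooted at the neighbor of $v$. Let $x_t(v)$ count the twigs at $v$ of rooted type $t$, and let $\theta(v)=(x_t(v)/\deg v)_t$. A heavy vertex together with its twigs is a \emph{bush}. Twigs contain no heavy vertex, so the bushes are disjoint. Let $F^\flat$ be the forest on $[n]$ formed by the edges that touch no bush.

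At most $5n/\ell$ edges lie neither in a bush nor in $F^\flat$. To see this, root each component. Each such edge joins a heavy vertex to its parent or to a \emph{big} child, meaning one whose subtree has more than $\ell$ vertices. There are at most $2n/\ell$ heavy vertices. The big vertices form a rooted forest with at most $n/\ell$ leaves, so at most $n/\ell$ big children remain after we discard one for each parent.

\emph{Statistics of the bushes.} We claim that for a fixed $w$ and a fixed polynomial $p$, finitely many patterns make the sequence
\begin{equation}\label{eq:bush}
\sum_{v\text{ heavy}}w(2^{-j}\deg v)\,(\deg v)\,p(\theta(v)),\qquad j\ge0,
\end{equation}
shared. If $\tau$ consists of a root with $m$ twigs and $I$ contains all non-root vertices, then $N(v)$ is a constant times a product of falling factorials of the $x_t(v)$. So a monomial of degree $m_0$ in $x(v)$ is a linear combination of such counts with $m\le m_0$. With $\tilde w(y)=w(y)y^{m-m_0}$ we have
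\[
w(2^{-j}y)\,y^{1-m_0}=2^{-j(m_0-m)}\,\tilde w(2^{-j}y)\,y^{1-m}.
\]
This proves the claim for the sum over all non-isolated vertices. Taking $j=0$ and $w$ a narrow bump at an integer $i\le\ell$ shows that the contribution of the vertices of degree $i$ is shared. These vertices affect only boundedly many $j$, so we may subtract them.

\emph{Matching the bushes.} Choose finitely many smooth $w_i\ge0$, each supported in an interval $[y,(1+\rho)y]$, such that $\sum_{j\ge0}\sum_iw_i(2^{-j}x)=1$ for $x\ge1$. Choose a finite continuous partition of unity $(p_l)$ on the cube containing $\theta$, whose supports have diameter at most $\rho$ in $\|\cdot\|_1$. For a cell $c=(j,i,l)$ and a heavy vertex $v$, put
\[
\phi_c(v)=w_i(2^{-j}\deg v)\,p_l(\theta(v)),\qquad n_c=\sum_v\phi_c(v),\qquad M_c=\sum_v\phi_c(v)\deg v .
\]
Define $n'_c,M'_c$ from $F'$ in the same way. Approximate the $p_l$ uniformly by polynomials and apply the claim. Since the degrees sum to at most $2n$, we can ensure that $\sum_c|M_c-M_c'|\le\rho n$ for large $n$.

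The numbers $z(v,v')=\sum_c\phi_c(v)\phi_c(v')/\max(n_c,n'_c)$, with empty cells omitted, form a fractional matching between the heavy vertices of $F$ and those of $F'$. Since $n'_c/n_c\ge M'_c/((1+\rho)M_c)$,
\[
\sum_v(\deg v)\Big(1-\sum_{v'}z(v,v')\Big)=\sum_cM_c\Big(1-\frac{n'_c}{n_c}\Big)^+\le\sum_c\big(\rho M_c+|M_c-M'_c|\big)\le3\rho n .
\]
The bush at $v$ has at most $\ell\deg v$ edges. If $z(v,v')>0$, then $\|x(v)-x(v')\|_1\le2\rho\deg v$, so all but $2\rho\ell\deg v$ of these edges can be embedded in the bush at $v'$. The bipartite matching polytope is integral. Hence some actual matching embeds all but $7\rho\ell n=7n/\ell$ edges of the bushes of $F$ in the bushes of $F'$.

\emph{The remainder.} Fix a tree $\tau'$ with at least one edge, and classify its embeddings that avoid heavy vertices by the degrees of their images. The size of each class is a constant times some $U_0(F)$. Indeed, a narrow bump $w$ prescribes the degree of the root, and the other degrees are prescribed by adding leaves to $\tau'$ and putting its original non-root vertices in $I$. Each of these embeddings lies in $F^\flat$ or in a twig of a bush. The number of such twigs of each type is shared, by \eqref{eq:bush} summed over the $w_i$ and over $j$. Thus $\inj(\tau',F^\flat)$ is shared. Lemma~\ref{lem:counts}, with $\Delta=\ell$ and a large fixed $k$, gives $\dist(F^\flat,F'^\flat)\le n/\ell+o(n)$.

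Altogether, a largest common subforest of $F$ and $F'$ omits at most $13n/\ell+o(n)$ edges of $F$. By symmetry the same holds for $F'$.
\end{proof}

\subsubsection*{Step 2: Estimation of the Profiles.}

A \emph{filter} is a function $f(y)=g(\sqrt y)$ on $[0,\infty)$, where $g$ is a real even Schwartz function whose Fourier transform has compact support.

\begin{lemma}\label{lem:filter}
For every filter $f$ there is $C$ such that $\sup_{y\ge0}|f^{(q)}(y)|\le C^{q+1}/q!$ for all $q\ge0$.
\end{lemma}

\begin{proof}
We have $f(y)=\int_0^\omega\cos(t\sqrt y)G(t)\,dt$ with $\omega<\infty$ and $G$ integrable. For $q\ge1$, Poisson's integral for the Bessel functions reads
\[
\frac{d^q}{dy^q}\cos\sqrt y=(-1)^q\frac{q!}{(2q)!}\,\E\cos(Z\sqrt y),
\]
where $Z$ has density proportional to $(1-z^2)^{q-1}$ on $[-1,1]$. (This can also be checked by comparing power series.) Hence $|f^{(q)}|\le\|G\|_1\,\omega^{2q}/q!$.
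\end{proof}

Declare each vertex a \emph{probe} independently with probability $\alpha=(\log n)^{-1/2}$. Let $F$ be obtained from $T$ by deleting all edges at probes, so that $\E\dist(F,T)\le2\alpha n$. In this step $\deg$ refers to $F$.

\begin{lemma}\label{lem:estimate}
Suppose that $d=o(\log^3n)$. For every pattern and every $\eta\in(0,1)$, there is an estimator $\widehat U$ such that $\|\widehat U-U(F)\|_1\le C_0\eta n$ with probability $1-o(1)$, uniformly in $T$. The constant $C_0$ depends only on the pattern.
\end{lemma}

\begin{proof}
\emph{Large degrees.} Put $D=(\log n)^{5/2}$. For a non-probe $v$, let $\widehat D_v=\alpha^{-1}\sum_{y\text{ probe}}X_{vy}$. Over the randomness of both probes and weights, this is a sum of independent terms bounded by $\beta/\alpha$. Its mean is $\deg_Tv$ and its variance is at most $(d+\beta^2\deg_Tv)/\alpha$. By Bernstein's inequality, it deviates from its mean by more than $(\log n)^{-1/8}(\deg_Tv+D)$ with probability $\exp(-\Omega(\log^{5/4}n))$. The number of probe neighbors of $v$ in $T$ exceeds the same amount with no larger probability. So with high probability $|\widehat D_v-\deg v|=o(\deg v+D)$ uniformly in $v$.

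Call a non-probe $v$ a \emph{hub} if $\widehat D_v>D$, and \emph{ordinary} otherwise. On the event above, ordinary vertices have degree at most $2D$, while hubs have $\deg v\ge D/2$ and $\widehat D_v=(1+o(1))\deg v$. We condition on the probes and on the weights of the pairs that touch them, and assume this event. The weights between non-probes keep their law. From now on we use only non-probes.

\emph{The estimator.} Let $\tau$ have $k$ edges. Even Schwartz functions with compactly supported Fourier transform are dense among even Schwartz functions. So there are filters $h$ and $f$ with
\begin{align}
|h(x)-\mathbf 1_{\{x=0\}}|&\le\eta(1+x)^{-k} &&(x=0,1,2,\dots),\label{eq:h}\\
|f(y)-w(y)y^{1-m}|&\le\eta\,y^2(1+y)^{-k-2} &&(y\ge0).\label{eq:f}
\end{align}
For $h$, approximate an even bump supported in $(-1,1)$. For $f$, approximate $w(z^2)z^{-2-2m}$ and multiply by $z^4$.

Fix a scale $s=2^j$. Let $u$ range over the injective maps from the vertices of $\tau$ to the non-probes that send $I$ to ordinary vertices. Put $y_i=\sum_{v\notin\operatorname{im}u}a_{u(i)v}$, viewed as a function of the edge variables. Define
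\[
\Psi_j=\sum_u\Psi_{j,u},\qquad
\Psi_{j,u}=a_{u(\tau)}\;r_u\prod_{i\in I}h(y_i),\qquad
r_u=\begin{cases}
s^{1-m}f\big((y_o+m)/s\big)&\text{if $u(o)$ is ordinary,}\\[2pt]
w(\widehat D_{u(o)}/s)\,\widehat D_{u(o)}^{\,1-m}&\text{if $u(o)$ is a hub.}
\end{cases}
\]
We take $\widehat U_j=\Psi_j(X)$ for the $O(\log n)$ values of $j$ at which a profile can be nonzero, and $\widehat U_j=0$ otherwise.

\emph{Bias.} In this paragraph the implied constants depend only on the pattern. Since $F$ is a forest, $u(\tau)\subset F$ implies $y_i=\deg u(i)-\deg_\tau i$. By \eqref{eq:h},
\[
\Big|\prod_{i\in I}h(y_i)-\prod_{i\in I}\mathbf 1_{\{y_i=0\}}\Big|=O(\eta)\prod_{i\in I}(1+y_i)^{-k}.
\]
Given $u(i)$ with $i\in I$, there are $O((1+y_i)^k)$ ways to embed the children of $i$. Also, vertices of degree at most $k$ are ordinary. Summing from the leaves to the root, we obtain
\[
\sum_{u:\ u(o)=v}a_{u(\tau)}\prod_{i\in I}h(y_i)=N(v)+O(\eta)(\deg v)^m,\qquad N(v)=O\big((\deg v)^m\big).
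\]
Let $x=\deg v\ge1$. If $v$ is ordinary, \eqref{eq:f} gives
\[
x^m\,\big|r_u-w(x/s)x^{1-m}\big|\le\eta\,x\min(x/s,s/x),
\]
which sums over the scales to at most $4\eta x$. If $v$ is a hub, the corresponding sum is $o(x)$, because $w$ is smooth with compact support. Isolated vertices contribute nothing, since $f(0)=0$. The degrees sum to at most $2n$, so $\sum_j|\Psi_j(a)-U_j(F)|=O(\eta n)$.

\emph{Variance.} Now $C$ may also depend on $\beta$ and the filters, but not on $j$ or $T$. Put $R=d+2(1+\beta^2)D$, so that $R=o(\log^3n)$. The sum of $a_e+b_e$ over the pairs at $v$ is at most $R$ if $v$ is ordinary, and at most $R\deg v$ if $v$ is a hub. Let $c_v=1$ in the first case and $c_v=(\deg v)^{1-m}$ in the second.

Call $i$ \emph{filtered} if $i\in I$, or if $i=o$ and $u(o)$ is ordinary. The factors of $\Psi_{j,u}$ depend on disjoint sets of pairs: the edges of $u(\tau)$ and, for each filtered $i$, the pairs from $u(i)$ to the outside of $\operatorname{im}u$. Let $|A|=q\ge1$. Then $\partial_A\Psi_{j,u}=0$ unless $A$ consists of such pairs. If $q_i$ of them belong to the filter at $i$, that filter is replaced by a $q_i$th finite difference, which is bounded by Lemma~\ref{lem:filter}. At the root there is a further factor $s^{1-m-q_o}$, which is at most $1$ because $m=q_o=0$ would force $q=0$. Since $\sum_iq_i\ge q-k$, we have $1/\prod_iq_i!\le(k+1)^qq^k/q!$. Therefore
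\begin{equation}\label{eq:der}
|\partial_A\Psi_{j,u}(a)|\le\frac{C^q}{q!}\,c_{u(o)}\,a_{u(\tau)\setminus A}.
\end{equation}

We sum \eqref{eq:der} in two ways. First fix $A$ and a pair $e\in A$. For a contributing $u$, either $e$ is the image of an edge of $\tau$, or an end of $e$ is the image of a filtered vertex. Starting there, reveal $u$ one edge at a time inside $F\cup A$. A step from an ordinary vertex has at most $2D+q$ choices. All other steps start at a root $v$ that is a hub. There are at most $m-1$ of these, and $c_v(\deg v+q)^{m-1}\le(1+q)^k$. Hence
\[
\max_{|A|=q}|\partial_A\Psi_j(a)|\le R^k\,\frac{C^q}{q!}.
\]
Next fix $u$. The part of $A$ outside $u(\tau)$ has some size $q'\in[q-k,q]$, and the sets of this size have total $b$-weight at most $((k+1)R)^{q'}/q'!\le(CR)^q/q!$. Hence
\[
\sum_{|A|=q}b_A\,|\partial_A\Psi_j(a)|\le\frac{(CR)^q}{(q!)^2}\sum_uc_{u(o)}\prod_{e\in u(\tau)}(a_e+b_e)\le\frac{(CR)^q}{(q!)^2}\,R^k\sum_v(1+\deg v).
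\]
Inserting both bounds in \eqref{eq:var} gives
\[
\Var\widehat U_j\le3nR^{2k}\sum_{q\ge1}\frac{(CR)^q}{(q!)^3}\le3nR^{2k}\exp\big(3(CR)^{1/3}\big)=n^{1+o(1)}.
\]
So $\E\sum_j|\widehat U_j-\Psi_j(a)|\le n^{1/2+o(1)}$, and Markov's inequality completes the proof.
\end{proof}

We can now prove Theorem~\ref{thm:main}(1). Fix $\epsilon$ and take the family of Lemma~\ref{lem:profile}. Letting $\eta\to0$ slowly enough, we estimate all its profiles within $o(n)$ with high probability. Let $\widehat F$ be a forest on $[n]$ that minimizes the sum of $\|\widehat U-U(\widehat F)\|_1$ over the family. Its profiles are then within $o(n)$ of those of $F$, so $\E\dist(\widehat F,T)\le(\epsilon+o(1))n$ uniformly in $T$. Completing $\widehat F$ to a spanning tree adds at most $\dist(\widehat F,T)$ edges. Thus $\limsup\cR_n\le2\epsilon$ for every $\epsilon>0$.

\subsubsection*{Step 3: Impossibility.}

\begin{lemma}\label{lem:priors}
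For every $\kappa>0$ there is $c_\kappa>0$ such that the following holds for all large $m$. There are probability measures $\nu_0,\nu_1$ on $[0,\kappa m^2]$ with the same first $m$ moments, with mean at most $1/2$, and with $\int\ee^{-x/2}\,d(\nu_0-\nu_1)\ge c_\kappa$.
\end{lemma}

\begin{proof}
Put $M=\kappa m^2$ and
\[
E_m=\min_{\deg p\le m}\ \max_{0\le x\le M}\frac{|\ee^{-x/2}-p(x)|}{1+x}.
\]
By duality, there is a signed measure $\nu$ on $[0,M]$ that annihilates the polynomials of degree at most $m$ and satisfies $\int(1+x)\,d|\nu|=1$ and $\int\ee^{-x/2}d\nu=E_m$. Its positive and negative parts have equal masses and equal first moments, all at most $1/2$. Adding the same atom at $0$ to both parts gives $\nu_0$ and $\nu_1$.

It remains to show that $\liminf E_m>0$. Suppose that $E_m\to0$ along a subsequence, with minimizers $p_m$. The polynomials $q_m(x)=(p_m(x)-p_m(0))/x$ are bounded by $5$ on $[1,M]$. Bernstein's lemma says that a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|z\pm\sqrt{z^2-1}|^m$ on $\mathbb C$. This is at most $\exp(m\sqrt{2|z+1|})$. After rescaling,
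\[
|q_m(z)|\le5\exp\Big(2m\sqrt{|z-1|/(M-1)}\Big)\le5\exp\Big(3\sqrt{|z-1|/\kappa}\Big).
\]
By Montel's theorem, a subsequence of $(p_m)$ converges to an entire function of growth $\exp(O(\sqrt{|z|}))$. This function equals $\ee^{-z/2}$ on $[0,\infty)$, hence everywhere. Letting $z\to-\infty$ gives a contradiction.
\end{proof}

Suppose that $d\ge c\log^3n$. Let $m=\lceil3\log n\rceil$ and $M=\kappa m^2$, where $\kappa=\kappa(c,\beta)$ is so small that $2\ee\beta M^2/(dm)\le1/\ee$. Take $\nu_0,\nu_1$ from Lemma~\ref{lem:priors}, and let $\bar\theta$ be their common mean.

Define a random tree $T_\iota$ for $\iota\in\{0,1\}$ as follows. Join the first $N=\lfloor n/2\rfloor$ vertices in a path, and draw $\theta_1,\dots,\theta_N$ independently from $\nu_\iota$. Attach each remaining vertex independently, as a leaf, to the path vertex $s$ with probability
\[
q_s=\frac{\theta_s}{n}+\frac1N\Big(1-\frac1n\sum_{t\le N}\theta_t\Big).
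\]
If $\sum_t\theta_t>n/2$, use $q_s=1/N$ instead. By Hoeffding's inequality, $\sum_t\theta_t\le n/2-M$ except with probability $\exp(-\Omega(n/M^2))$. This remains true if some $\theta_t$ have law $\nu_0$ and the others have law $\nu_1$.

\emph{The observations are indistinguishable.} We change the law of one $\theta_s$ at a time. Condition on the other $\theta_t$, and assume that their sum is at most $n/2-M$. Only the weights between leaves and path vertices depend on $\theta_s$. Given $\theta_s$, they form $n-N$ independent rows, one for each leaf. The density of a row with respect to $Q^{\otimes N}$ is
\[
\sum_tq_tL_t=f_0+\frac{\theta_s}{n}(L_s-\bar L),\qquad \bar L=\frac1N\sum_tL_t,
\]
where the probability density $f_0\ge\bar L/2$ does not depend on $\theta_s$. Relative to $f_0$, the row has density $1+\theta_sZ/n$ with $Z=(L_s-\bar L)/f_0$. Under $f_0$ the variable $Z$ is centered. With the convention $0/0=0$,
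\[
\E_{f_0}Z^2\le2\,\E_Q\frac{(L_s-\bar L)^2}{\bar L}\le2\,\E_Q\frac{L_s^2}{\bar L}\le2\beta\chi\,\E_Q\frac{L_s}{\bar L}\le2\beta\chi,
\]
where the last step uses symmetry in $s$. Expand the product of the row densities and average over $\theta_s$. The terms are orthogonal, and those of order at most $m$ are the same under $\nu_0$ and $\nu_1$. So the squared $L^2$ distance between the two mixture densities is at most
\[
\sum_{i>m}\binom ni(2\beta\chi)^i\Big(\frac Mn\Big)^{2i}\le\sum_{i>m}\Big(\frac{2\ee\beta M^2}{d\,i}\Big)^i\le\ee^{-m}\le n^{-3}.
\]
Summing over the $N$ changes, the laws of the observations under $T_0$ and $T_1$ are at total variation distance $O(n^{-1/2})$.

\emph{The shapes differ.} Let $V_2$ be the number of vertices of degree two. Up to $O(1)$, it counts the path vertices that receive no leaf. Given $\theta$, its mean is $\sum_s(1-q_s)^{n-N}+O(1)$, and its variance is $O(n)$ by the Efron--Stein inequality. With high probability $(n-N)q_s=\theta_s/2+1-\bar\theta/2+o(1)$ for all $s$. Therefore
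\[
\frac{V_2(T_\iota)}{n}=\frac12\,\ee^{-1+\bar\theta/2}\int\ee^{-x/2}\,d\nu_\iota+o(1)\quad\text{in probability.}
\]
The two main terms differ by at least $c_\kappa/(2\ee)$. One edge change alters $V_2$ by at most $2$. If $\cR_n$ were below a small multiple of $c_\kappa$, then by Markov's inequality $V_2(\widehat T)$ would identify $\iota$ with probability at least $3/4$. This contradicts the previous paragraph and proves Theorem~\ref{thm:main}(2).

\section{Conclusions and Open Problems}

Under assumption \eqref{eq:ass}, the shape of an arbitrary planted spanning tree can be recovered exactly when $d=o(\log^3n)$, and that of a bounded-degree tree exactly when $d\le n^{o(1)}$. Several questions remain. Our estimators end with a search over forests, and we have not shown that this search can be made efficient. We do not know whether $\cR_n$ converges when $d/\log^3n$ tends to a positive constant. The lower bound in Theorem~\ref{thm:rate} is proved only for $d\ge(\log n)^{101}$, and we expect it to hold for all $d\ge2$. Finally, it would be interesting to recover the shapes of other hyperfinite spanning structures, such as planar graphs.

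\appendix

\section{Subtree Counts and Edit Distance}\label{app:counts}

We prove Lemma~\ref{lem:counts} by cutting each forest into small pieces whose expected numbers are determined by subtree counts. Assume $\Delta\ge2$, and let constants depend on $\Delta$. Let $\ell=\lfloor k/C_1\rfloor$ for a large constant $C_1$, and put $\ell'=\Delta\ell+1$. We may assume $\ell\ge1$, since $\dist\le2n$.

\emph{A random partition.} The \emph{sides} of an edge are the two components created by deleting it. An edge is \emph{central} if both sides have more than $\ell$ vertices. Deleting all central edges leaves components that we call \emph{blocks}.

Each block has at most $\ell'$ vertices and touches at most $\Delta$ central edges. This is clear in a tree with at most $2\ell$ vertices. In a larger tree, orient each non-central edge toward its small side. No vertex has two incoming edges, since the two small sides would cover the tree. So a block consists of one source and at most $\Delta$ small sides, and only the source can touch a central edge.

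Contract the blocks. Each leaf of the resulting forest is a side of a central edge, so there are at most $n/\ell$ leaves. Cut every central edge at a block whose degree in this forest is not two. This removes at most $4n/\ell$ edges. The blocks of degree two form paths. Lay out each path as consecutive intervals whose lengths are the block sizes, and place on it a grid of spacing $\ell'$ with a uniformly random offset. Cut both central edges at each block that contains a grid point. The resulting \emph{pieces} have at most $\ell'$ vertices, and the expected total number of cuts is at most $6n/\ell$.

\emph{Locality.} The law of the piece containing $v$ can be found by reading $O(\ell)$ neighbor lists, starting at $v$ and moving along edges. It suffices to find the block of $v$ and, if this block has degree two, to follow the blocks in each direction until we have passed $\ell'$ vertices or reached a block of another degree. The union $V'$ of these blocks has at most $5\ell'$ vertices, and at most $2\Delta$ edges leave it.

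We only need to test edges that touch $V'$ for centrality. In such a test, we read a new vertex on a side only while at most $\ell$ vertices of that side have been read so far. The part of the forest beyond an edge leaving $V'$ lies within one side of every tested edge. So at most $\ell+1$ of its vertices are ever read. In total we read at most $r=5\ell'+2\Delta(\ell+1)$ lists.

Present each neighbor list in uniformly random order. A transcript of the procedure is then a plane rooted tree $\tau$ with a set $I$ of read vertices, and there are at most $C^r$ transcripts. The probability of a transcript, summed over $v$, is a fixed number in $[0,1]$ times the number of embeddings of $\tau$ that preserve the degrees on $I$. Apply the identity $\mathbf 1_{\{y=0\}}=\sum_j(-1)^j\binom yj$ to the excess degree of each vertex in $I$. This expresses the number of such embeddings through counts $\inj(\tau',F)$ with $|\tau'|\le\Delta r\le k$, with coefficients of total size at most $C^r$. The expected number of pieces of a type $t$ is $\sum_v\PP(\text{the piece of $v$ has type $t$})$ divided by the number of vertices of $t$. Hence the vectors of expected piece counts for $F$ and $F'$ differ by at most $C^\ell\xi$ in $\|\cdot\|_1$.

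\emph{Concentration.} Delete at most $\sqrt n$ further edges to split each forest into components of size $O(\sqrt n)$. In each component, use the restriction of an independent copy of the random set of cuts. This changes the vector of expected piece counts by $O(\sqrt n)$, and each count now has variance $O(n^{3/2})$. There are at most $C^\ell$ types, so the two realized vectors differ by at most $C^\ell(\xi+n^{3/4})$ in expectation. Match pieces of equal type and delete the edges of all other pieces. This gives $\dist(F,F')\le12n/\ell+2\sqrt n+\ell'C^\ell(\xi+n^{3/4})$, as required. \qed

\section{Proofs of Theorem~\ref{thm:rate} and Proposition~\ref{prop:edges}}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} Let $\tau$ be a tree with at most $k$ edges and maximum degree at most $\Delta$. Let $\Psi_\tau(X)=\sum_uX_{u(\tau)}$, summed over all injective maps $u$ into $[n]$. Its mean is $\inj(\tau,T)$. The derivative $\partial_A\Psi_\tau(a)$ counts the maps with $A\subset u(\tau)\subset T\cup A$. If it is nonzero and $A\ne\emptyset$, then $T\cup A$ has maximum degree at most $2\Delta$, so the derivative is at most $(k+1)(2\Delta)^k$. Also
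\[
\sum_Ab_A\,\partial_A\Psi_\tau(a)=\sum_u\prod_{e\in u(\tau)}(a_e+b_e)\le n\big(d+(1+\beta^2)\Delta\big)^k .
\]
By \eqref{eq:var}, $\Var\Psi_\tau(X)\le n(C(2+d))^k$. There are at most $C^k$ trees $\tau$. Let $\widehat T$ minimize $\max_\tau|\inj(\tau,\widehat T)-\Psi_\tau(X)|$ among spanning trees of maximum degree at most $\Delta$. Lemma~\ref{lem:counts} gives
\[
\E\dist(\widehat T,T)\le Cn/k+(C(2+d))^kn^{3/4}.
\]
Take $k=\lfloor c_1\log n/\log(2+d)\rfloor$, with $c_1$ so small that the last term is at most $n^{0.9}$. If $k=0$, the claimed bound is trivial.

\emph{Lower bound.} Let $K=\lceil2\log n/\log d\rceil\le3\log n/\log d$ and $N=2\lfloor n/(4K+2)\rfloor$. Take a path with $N$ vertices, the spine, and attach a path, called a tooth, to each of its vertices. In $H$, every tooth has $2K$ vertices. In $H'$, the teeth have alternately $K$ and $3K$ vertices. In both trees, append the leftover vertices to the first tooth. The maximum degree is $3$.

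A subtree with at most $K$ edges that meets the spine uses only the first $K$ vertices of each tooth. A tooth with $t\ge K$ vertices contains $t-j$ paths with $j\le K$ edges, which is linear in $t$. So $H$ and $H'$ have the same counts of all trees with at most $K$ edges, and Theorem~\ref{thm:test} gives $\TV(\PP_H,\PP_{H'})\to0$.

The tree $H'$ contains at least $N/2-2$ disjoint paths with $K+1$ vertices whose degrees are $1,2,\dots,2,3$, and $H$ contains none. Under any relabelling, each of these paths touches an edge of the symmetric difference. Thus $\dist(H,H')\ge N/4-1$. By the triangle inequality,
\[
\cR_n(\Delta)\ge\frac{\dist(H,H')}{2n}\big(1-\TV(\PP_H,\PP_{H'})\big)=\Omega(1/K).\qedhere
\]
\end{proof}

For a forest $H$ of maximum degree at most $\Delta$, let $m_H(A)$ be the probability that a uniformly random relabelling of $H$ contains the edge set $A$. This is zero unless $A$ is a forest. In that case $A$ spans $v\le2|A|$ vertices and has $v-|A|$ components. The falling factorial satisfies $(n)_v\ge(n/\ee)^v$, so
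\begin{equation}\label{eq:spread}
m_H(A)=\frac{\inj(A,H)}{(n)_v}\le\frac{n^{v-|A|}\Delta^{|A|}}{(n/\ee)^v}\le\Big(\frac\lambda n\Big)^{|A|},\qquad\lambda:=8\Delta .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:edges}]
Let $T'$ be a sample from the posterior, and let $T''$ be an independent sample from the prior. The normalizing constant $\E_{T''}L_{T''}$ of the posterior is the likelihood ratio against pure noise, so it is below $\delta$ with probability at most $\delta$. Put $i_0=\lceil4\ee\lambda n/d+\log n\rceil$. By \eqref{eq:spread} and $1+\chi\le2n/d$,
\[
\PP(|T\cap T'|\ge i_0)\le\delta+\frac1\delta\sum_{i\ge i_0}(1+\chi)^i\,\PP(|T\cap T''|=i)\le\delta+\frac1\delta\sum_{i\ge i_0}\binom ni\Big(\frac{2\lambda}d\Big)^i\le\delta+\frac{2^{1-i_0}}\delta .
\]
Take $\delta=2^{-i_0/2}$. The posterior marginals $p_e$ then satisfy $\E\sum_ep_e^2=\E|T\cap T'|\le i_0+o(n)$. Finally, $\sum_{e\in\widehat T}p_e\le(n\sum_ep_e^2)^{1/2}$ by the Cauchy--Schwarz inequality.
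\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

Passing to a subsequence, we may assume that $\sigma$ converges in $[0,\infty]$. Edge sets are viewed as graphs without isolated vertices. Let $\cS$ be the set of trees with vertices in $[n]$ and with between $1$ and $K$ edges. Put $\gamma=3K\lambda$. For large $n$,
\[
K\le\log n\le d^{1/100},\qquad\gamma\le24\,d^{1/100},\qquad n^2\le d^K\le n^3 .
\]
We use three counting bounds in the complete graph.
\begin{enumerate}
\item[(i)] There are at most $n(\ee n)^k$ trees with $k$ edges, by Cayley's formula.
\item[(ii)] There are at most $\sum_{v\le k}\binom nv\binom{v(v-1)/2}{k}\le(\ee^2n)^k$ connected graphs with $k$ edges that contain a cycle.
\item[(iii)] Given $S\in\cS$, at most $K^i(2Kn)^j$ trees $S'\in\cS$ share an edge with $S$ and have $|S\setminus S'|=i$ and $|S'\setminus S|=j$. Indeed, the new edges can be added one at a time, each touching a vertex already present.
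\end{enumerate}

Let $\QQ$ be the law under which all weights are independent with law $Q$, and put $\psi_e=L_e-1=\chi X_e$. Under $\QQ$, the products $\psi_A$ are orthogonal and $\E\psi_A^2=\chi^{|A|}$. For a function $\zeta$ on $\cS$, extended by zero to the other connected graphs, define
\[
\|\zeta\|^2=\sum_{S\in\cS}\zeta(S)^2\chi^{|S|},\qquad
Y_\zeta=\sum_{S\in\cS}\zeta(S)\psi_S,\qquad
\Lambda_\zeta=\sum_A\psi_A\prod_{S\text{ component of }A}\zeta(S).
\]
Let $\delta=m_H-m_{H'}$ on $\cS$. A tree $\tau$ with $k$ edges has $(n)_{k+1}/\aut(\tau)$ copies, so $\|\delta\|=(1+o(1))\sigma$.

\subsection{A Gaussian limit under pure noise}

\begin{lemma}\label{lem:clt}
Suppose that $\zeta$ is invariant under relabelling and $\|\zeta\|\to\sigma_0<\infty$. Then under $\QQ$, the variable $Y_\zeta$ converges in law to $N(0,\sigma_0^2)$, and $\frac12\E|\Lambda_\zeta-1|\to2\Phi(\sigma_0/2)-1$.
\end{lemma}

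\begin{proof}
A tree $S$ with $k$ edges has at least $\binom n{k+1}$ copies, so $|\zeta(S)|\le\|\zeta\|(K+1)^Kn^{-(k+1)/2}\chi^{-k/2}$. Fix $r\ge3$. Consider $S_1,\dots,S_r\in\cS$ whose union is connected, with $v$ vertices and $l\ge v-1$ edges, and put $t=\sum_i|S_i|$. The expectation of $\prod_i\psi_{S_i}$ vanishes unless every edge is covered at least twice. In that case $t\ge2l$, and its absolute value is at most $\chi^l(\beta\chi)^{t-2l}$. Since $\chi\le n$,
\[
\Big|\E\prod_i\zeta(S_i)\psi_{S_i}\Big|\le O(1)\,\big(\beta(K+1)\big)^{rK}\,n^{1-v-r/2}.
\]
For each $v\le r(K+1)$ there are at most $n^vv^{2rK}$ such tuples. As $(\log n)^K\le n^{0.03}$, their total absolute contribution is $O((\log n)^{4rK}n^{1-r/2})=O(n^{1-0.38r})=o(1)$.

Let $Y^{(s)}$ be the sum of $\prod_{i\le s}\zeta(S_i)\psi_{S_i}$ over ordered tuples of vertex-disjoint trees. Expand $\E[Y^{(s)}Y_\zeta^j]$ and group the trees by the components of their union. The expectation factorizes over the groups. Groups of size one contribute zero, and tuples with a group of size at least three contribute $o(1)$ in total. A group of size two contributes only if its two trees are equal. By invariance, dropping the requirement that different pairs be disjoint costs $O(K^2/n)$. So the limit is $\sigma_0^{s+j}$ times the number of pairings of $s+j$ indices with no pair among the first $s$. Also $\E(Y^{(s)})^2\le s!\,\|\zeta\|^{2s}$, with asymptotic equality.

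The case $s=0$ gives the Gaussian limit. By Wick's formula, the general case gives $Y^{(s)}-\mathrm{He}_s(Y_\zeta)\to0$ in $L^2$, where $\mathrm{He}_s$ is the monic Hermite polynomial for variance $\sigma_0^2$. The series $\Lambda_\zeta=\sum_sY^{(s)}/s!$ is orthogonal and has uniformly small tails in $L^2$. So $\Lambda_\zeta$ is bounded in $L^2$ and converges in law to $\exp(\sigma_0Z-\sigma_0^2/2)$, with $Z$ standard normal. The second claim follows.
\end{proof}

\subsection{The test}

We may assume $\lim\sigma>0$. Generate weights from $\QQ$, and then resample from $P$ the edges of a random copy of $H$, whose indicator is $a$. Let $X^0,Y^0$ and $X,Y$ be the values of $X$ and $Y_\delta$ before and after resampling. We claim that
\begin{equation}\label{eq:stable}
\Var(Y-Y^0)=o(\|\delta\|^2).
\end{equation}
By invariance, the joint law of $(Y,Y^0)$ does not depend on the copy. So we may compute covariances given the copy and then average.

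Put $y(S)=|\delta(S)|\chi^{|S|/2}$. Given the copy, $X_S$ and $X_{S'}$ are independent unless $S$ and $S'$ share an edge. Otherwise their covariance lies between $0$ and $a_{S\triangle S'}\prod_{e\in S\cap S'}(d/n+\beta^2a_e)$. Let $i=|S\setminus S'|$ and $j=|S'\setminus S|$. By \eqref{eq:spread}, the pair contributes to $\Var Y$ at most
\[
\Big(1+\frac{\beta^2\lambda}d\Big)^Ky(S)y(S')\Big(\frac\lambda{\sqrt{nd}}\Big)^{i+j}\le(1+o(1))\Big(\frac\lambda{\sqrt d}\Big)^{i+j}\,\frac{y(S)^2n^{-j}+y(S')^2n^{-i}}2
\]
in absolute value. By (iii), the pairs with $S\ne S'$ contribute $O(K\lambda/\sqrt d)\|\delta\|^2$ in total. Hence $\Var Y\le(1+o(1))\|\delta\|^2$.

Given the copy, $\E[X_SX^0_{S'}]$ vanishes unless $S'\subset S$, and then it equals $(d/n)^{|S'|}a_{S\setminus S'}\prod_{e\in S'}(1-a_e)$. The off-diagonal terms obey the bound above, and the diagonal terms contribute at least $(1-K\lambda/n)\|\delta\|^2$ to the covariance of $Y$ and $Y^0$. Since $\Var Y^0=\|\delta\|^2$, this proves \eqref{eq:stable}.

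The same argument applies to $H'$. The means of $Y_\delta$ under $\PP_H$ and $\PP_{H'}$ differ by exactly $\|\delta\|^2$, and we compare $Y_\delta$ with their midpoint. If $\sigma\to\infty$, the error of this test vanishes by Chebyshev's inequality. Otherwise, \eqref{eq:stable} and Lemma~\ref{lem:clt} give $\TV(\PP_H,\PP_{H'})\ge2\Phi(\sigma/2)-1-o(1)$.

\subsection{Undoing a planted forest}

It remains to prove the reverse inequality for bounded $\sigma$. Let $\cK_H$ be the Markov kernel that picks a random copy of $H$ and resamples its weights from $P$. Then $\PP_H=\cK_H\QQ$. The kernels $\cK_H$ and $\cK_{H'}$ commute, since both products resample the union of two independent copies. So for \emph{any signed measure} $\varrho$,
\[
\PP_H-\PP_{H'}=\cK_H(\QQ-\cK_{H'}\varrho)+\cK_{H'}(\cK_H\varrho-\QQ).
\]
Markov kernels contract the norm $\|\cdot\|_1$ of signed measures. Therefore
\begin{equation}\label{eq:commute}
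2\TV(\PP_H,\PP_{H'})\le\|\cK_{H'}\varrho-\QQ\|_1+\|\cK_H\varrho-\QQ\|_1 .
\end{equation}

We take $\varrho$ with density $\sum_Bg(B)\psi_B$ relative to $\QQ$, where $g(\emptyset)=1$, $g$ is multiplicative over components, and $g$ vanishes on connected graphs outside $\cS$. Resampling a fixed copy annihilates $\psi_B\,d\QQ$ if the copy contains an edge of $B$. Otherwise it multiplies the density by $\prod_e(1+a_e\psi_e)$. So $\cK_H\varrho$ has density
\[
\sum_A(\E_HJ_A)\,\psi_A,\qquad J_A=\sum_{B\subset A}g(B)\,a_{A\setminus B}\prod_{e\in B}(1-a_e).
\]
The random variable $J_A$ is also multiplicative over components.

Define $g$ on $\cS$ recursively by requiring $\E_{H'}J_S=0$. The coefficient of $g(S)$ in this equation is at least $1-K\lambda/n\ge1/2$. We have $2((1+\lambda/\gamma)^K-1)\le2(\ee^{1/3}-1)<1$, so induction and \eqref{eq:spread} give
\begin{equation}\label{eq:g}
|g(B)|\le(\gamma/n)^{|B|},\qquad|J_A|\le\prod_{e\in A}(a_e+\gamma/n).
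\end{equation}
Put $\zeta(S)=\E_HJ_S$ for $S\in\cS$. This function is invariant under relabelling.

\begin{lemma}\label{lem:mean}
$\|\zeta-\delta\|\to0$.
\end{lemma}

\begin{proof}
Since $\E_{H'}J_S=0$,
\[
\zeta(S)=\sum_{A\cup B=S}(-1)^{|A\cap B|}g(B)\big(m_H(A)-m_{H'}(A)\big),
\]
and the term $B=\emptyset$ is $\delta(S)$. Let $A\subset S$ have components $A_1,\dots,A_c$. At most $(K+1)^2n^{c-1}\Delta^{|A|}$ tuples of embeddings of the components fail to be disjoint. So $m_H(A)=\prod_im_H(A_i)+O(K^2/n)(\lambda/n)^{|A|}$, and likewise for $H'$. By telescoping,
\[
|m_H(A)-m_{H'}(A)|\le\sum_i|\delta(A_i)|(\lambda/n)^{|A\setminus A_i|}+O(K^2/n)(\lambda/n)^{|A|}.
\]
Now sum over $A$ and $B$ with $S'=A_i$ fixed. Each edge of $S\setminus S'$ contributes a factor of at most $2\gamma/n$, and each edge of $S'$ a factor of at most $1+\gamma/n$. Thus
\[
|\zeta(S)-\delta(S)|\le O\Big(\frac{K\gamma}n\Big)|\delta(S)|+2\sum_{j\ge1}\Big(\frac{2\gamma}n\Big)^j\sum_{\substack{S'\in\cS,\ S'\subset S\\|S\setminus S'|=j}}|\delta(S')|+O\Big(\frac{K^2}n\Big)\Big(\frac{2\gamma}n\Big)^{|S|}.
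\]
The inner sum has at most $K^j$ terms. By Cauchy--Schwarz and (iii), the $j$th term has squared norm at most $4(8K^2\gamma^2/d)^j\|\delta\|^2$. By (i), the last term has squared norm $O(K^4/n)\sum_k(4\ee\gamma^2/d)^k$. The norms therefore sum to $o(1)$.
\end{proof}

The variables $J_S$ for different components are dependent, because a permutation gives the components disjoint images. The next lemma controls this dependence for any number of components. For tuples of length one, it is a bound on the elementary symmetric polynomials of a centered vector, of the kind used in~\cite{HN}.

\begin{lemma}\label{lem:disjoint}
For $i\le s$, let $\varphi_i$ be a function on the tuples of $v_i\ge1$ distinct elements of $[n]$. Suppose that $\sum_u\varphi_i(u)=0$, and that $\sum_{u\ni x}|\varphi_i(u)|\le1$ for every $x\in[n]$. Let $V_0\subset[n]$ with $|V_0|+\sum_iv_i\le v\le n$. Then
\[
\Big|\sum_{u_1,\dots,u_s}\ \prod_i\varphi_i(u_i)\Big|\le(2\sqrt{vn})^s,
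\]
where the sum is over tuples that are disjoint from each other and from $V_0$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Given $u_2,\dots,u_s$, the sum over allowed $u_1$ is minus the sum over forbidden $u_1$. The tuples $u_1$ that meet $V_0$ have total absolute weight at most $v$, and each leaves an instance with $s-1$ functions.

Any other forbidden $u_1$ has a first coordinate $x$ that lies in some other tuple $u_j$. Fix $j$, $x$, $u_1$ and $u_j$. The remaining tuples must be disjoint and avoid $V_0$, $u_j$ and the coordinates of $u_1$ before $x$. This is an instance with $s-2$ functions and the same $v$. The choices of $j,x,u_1,u_j$ have total absolute weight at most $sn\le vn$. With $t=2\sqrt{vn}$, we obtain the bound $vt^{s-1}+vn\,t^{s-2}\le t^s$.
\end{proof}

\begin{lemma}\label{lem:factor}
The density of $\cK_H\varrho$ is $\Lambda_\zeta+o(1)$ in $L^2(\QQ)$, and the density of $\cK_{H'}\varrho$ is $1+o(1)$ in $L^2(\QQ)$.
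\end{lemma}

\begin{proof}
The second claim is the first with $H=H'$, where $\zeta=0$. Let $h(A)=\E_H\prod_S(J_S-\zeta(S))$, the product being over the components of $A$. Write $J_S=\zeta(S)+(J_S-\zeta(S))$ in each factor of $J_A$, expand, and apply Cauchy--Schwarz to the sum over subsets of components. This bounds the squared $L^2$ distance in question by
\begin{equation}\label{eq:remainder}
\exp(2\|\zeta\|^2)\sum_{A\ne\emptyset}(2\chi)^{|A|}h(A)^2 .
\end{equation}
The first factor is bounded, by Lemma~\ref{lem:mean}.

Write $a_e=\mathbf 1\{\pi(e)\in H\}$ with $\pi$ a uniform permutation. Then $J_S$ is a function of the tuple $u$ of $\pi$-images of the vertices of $S$. If $S\in\cS$ has $k$ edges, \eqref{eq:g} gives $\sum_{u\ni x}|J_S(u)|\le(k+1)(2\gamma)^k$ for every $x$. By averaging, the constant $\zeta(S)$ satisfies the same bound. So $(J_S-\zeta(S))/(8\gamma)^k$ satisfies the hypotheses of Lemma~\ref{lem:disjoint}.

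Let $A$ have $v$ vertices and $s$ components in $\cS$, and let $A_0$ be the union of its other components. By \eqref{eq:spread} and \eqref{eq:g}, $\E_H|J_{A_0}|\le(2\gamma/n)^{|A_0|}$. Fix the image of $A_0$, apply Lemma~\ref{lem:disjoint}, and use $(n)_v\ge(n/\ee)^v$. This gives
\[
|h(A)|\le\ee^v(8\gamma/n)^{|A|}(4v/n)^{s/2}.
\]
Since $(4v)^s\le s!\,\ee^{4v}$ and $v\le2|A|$, we get
\[
(2\chi)^{|A|}h(A)^2\le s!\,n^{-s}(\theta/n)^{|A|},\qquad\theta=128\,\ee^{12}\gamma^2/d=o(d^{-1/2}).
\]
Now sum over the components of $A$, ignoring disjointness and using (i) and (ii). The factor $s!$ cancels against the orderings of the components in $\cS$. So the sum in \eqref{eq:remainder} is at most
\[
\sum_{s\ge0}\Big(\sum_{k\ge1}(\ee\theta)^k\Big)^s\cdot\exp\Big(n\sum_{k>K}(\ee\theta)^k+\sum_{k\ge3}(\ee^2\theta)^k\Big)-1 .
\]
This tends to zero, because $d^{K/2}\ge n$.
\end{proof}

Combining \eqref{eq:commute} with Lemmas~\ref{lem:factor}, \ref{lem:mean} and~\ref{lem:clt}, we conclude that
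\[
\TV(\PP_H,\PP_{H'})\le\tfrac12\E_\QQ|\Lambda_\zeta-1|+o(1)=2\Phi(\sigma/2)-1+o(1).
\]
This completes the proof of Theorem~\ref{thm:test}. \qed

\end{document}
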